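\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{array}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\dbar}{\bar{\partial}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\area}{area}

\begin{document}

\title{Approximating Non-Analytic Functions of Matrices:\\ Rates in Terms of Condition Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies the approximation of $f(A)$ when $f$ is not analytic and $A$ is far from normal. Known rates deteriorate with the size $m$ of the largest Jordan block, and their constants contain the condition number of a Jordan basis $Z$. We give rates in terms of the conditioning of the problem itself. Let $\norm{A}\le1$ in an $\ell_p$ norm, and let $c_j$ be the condition number of order $j$ of $f$ at $A$ under rank-one perturbations. For real spectrum and $2\le j\le N$, some polynomial of degree less than $N$, depending on $f$ and $A$, approximates $f(A)$ to within $C_jc_j\big((\log\cond(Z)+m\log N)/N\big)^{j-1}$. Here $C_j$ depends on $j$ alone, and the exponent is optimal for $c_j$. For any spectrum and $j\ge3$, a rational function with $N$ poles attains the error $C_jc_jN^{-(j-2)/2}$, whatever the size and the Jordan form of $A$. Both results follow from a converse to Dyn'kin's functional calculus: $f$ extends from the spectrum to a smooth function $F$ with $\abs{\dbar F(z)}\le C_jc_j\norm{(zI-A)^{-1}}^{1-j}$. This also shows that $\norm{f(B)}\le C(\norm{f(A)}+c_1+c_2)$ for every matrix $B$ with the same pseudospectra as $A$.
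\end{abstract}

\section{Introduction}

We consider the problem of approximating $f(A)$ by a polynomial or a rational function of a $k\times k$ matrix $A$. When $f$ is analytic on a large enough region, Cauchy's formula turns this into a scalar problem. When $A$ is normal, the spectral theorem does the same. If neither holds, then $f(A)$ is defined through the Jordan form $A=Z^{-1}JZ$, from finitely many derivatives of $f$ at the eigenvalues, see \cite[Chapter 1]{higham}. The Jordan form is a discontinuous function of $A$, and estimates that pass through it can be arbitrarily pessimistic.

Sharon and Shkolnisky \cite{sharon} studied this problem for matrices with real spectrum. They proved convergence rates for the Chebyshev expansion of $f$, in which the smoothness of $f$ is traded against the size $m$ of the largest Jordan block. They also named two weaknesses of such rates: the constant contains $\cond(Z)=\norm{Z}\norm{Z^{-1}}$, and it may depend on $k$. They addressed the second by a duality argument of Mathias \cite{mathias93}, but the resulting constant contains the Chebyshev polynomials of $A$, which are again estimated through $Z$. The standard bounds that avoid $Z$ assume that $f$ is analytic, for example on the convex hull of the spectrum and the interpolation nodes \cite{ferus}, on the numerical range \cite{crouzeix}, or on a pseudospectrum \cite{trefethen}. For non-analytic $f$, the substitute for Cauchy's formula is the calculus of Dyn'kin \cite{dynkin72}, also known as the Helffer--Sj\"ostrand formula \cite{helffer}. It needs an extension $F$ of $f$ to the plane such that $\dbar F$ is small wherever the resolvent of $A$ is large. Such extensions are known for the classical smoothness classes \cite{dynkin93}.

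All these results give sufficient conditions on $f$, and resolvent conditions appear to be far from necessary. Greenbaum and Trefethen \cite{greenbaum} found that two matrices with identical pseudospectra may have different values of $\norm{f(A)}_2$. The ratio can be arbitrarily large, for powers \cite{ransford07} and for every holomorphic $f$ that is neither constant nor a M\"obius map \cite{raouafi}. It is at most $\sqrt k$ under the much stronger assumption that all singular values of $zI-A$ agree for all $z$ \cite{fortier,walsh}.

\subsection*{Our contribution}

We prove that, for every matrix, the conditioning of $f(A)$ already supplies the extension that Dyn'kin's calculus needs. Let $\norm{A}\le1$ in an induced norm. Let $c_j$ be the condition number of order $j$ of $f$ at $A$ under rank-one perturbations (Definition~\ref{def:cond}). Thus $c_0=\norm{f(A)}$, and $c_1$ is at most the usual absolute condition number. These numbers involve only derivatives of $f$ at the eigenvalues, and we assume nothing about $f$ elsewhere. Theorem~\ref{thm:extension} constructs, for each $j\ge1$, a smooth extension $F$ with
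\[
 \abs{\dbar F(z)}\le C_j\,c_j\,\norm{(zI-A)^{-1}}^{1-j},
\]
where $C_j$ depends only on $j$. Conversely, such extensions bound the condition numbers, with a loss of two orders (Corollary~\ref{cor:twosided}). This is a two-sided form of the trade-off between smoothness and non-diagonalizability, and its constants involve neither $k$ nor the Jordan form.

Table~\ref{tab:results} lists the consequences. The first row answers both concerns of \cite{sharon}: the size of the matrix does not appear, $\cond(Z)$ appears only through its logarithm, and the exponent does not depend on $m$. In the second row the Jordan form disappears altogether. The last two rows show that pseudospectra do control a function of a matrix once its conditioning is taken into account.

\begin{table}[ht]\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{p{2.6cm}|p{7.2cm}|p{5.8cm}}
Spectrum of $A$ & The bound & Remarks\\ \hline\hline
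Real & Polynomials of degree $<N$, for $2\le j\le N$: \newline error $\le C_jc_j\big((\log\cond(Z)+m\log N)/N\big)^{j-1}$ & Theorem~\ref{thm:poly}, for $\ell_p$ norms. The exponent is optimal for $c_j$ in $\ell_2$.\\ \hline
Arbitrary & Rational functions with $N$ poles, for $j\ge3$: \newline error $\le C_jc_jN^{-(j-2)/2}$ & Theorem~\ref{thm:rational}. The approximant is stable under small perturbations of $A$.\\ \hline
Arbitrary & $\norm{f(B)}\le CK(c_0+c_1+c_2)$ & Theorem~\ref{thm:compare}. In $\ell_1$ the term $c_2$ cannot be omitted.\\ \hline
Arbitrary & $\norm{f(B)}\le c_0+CK\sqrt k\,c_1$ & Theorem~\ref{thm:compare}. In $\ell_1$ the order $\sqrt k$ is attained.
\end{tabular}
\caption{Bounds for a $k\times k$ matrix with $\norm{A}\le1$. The numbers $c_j$ are taken at $A$, and $B$ is any matrix with $\norm{(zI-B)^{-1}}\le K\norm{(zI-A)^{-1}}$ for all $z$.}
\label{tab:results}
\end{table}

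The closest earlier results that we know concern special matrices or the first order. For a symmetric matrix, $c_j$ is the largest divided difference of $f$ on the spectrum, and the extension theorem reduces to results of the kind proved by Whitney \cite{whitney} and Dyn'kin \cite{dynkin93}. Johnson and Williams \cite{johnson} deduced complex differentiability of $f$ from commutator bounds at a normal operator. Magajna \cite[Proposition 3.4]{magajna} used approximate eigenvectors to define a Lipschitz function on the approximate point spectrum of a general operator. We also define $F$ from approximate eigenvectors, but at every point of the plane and to every order. The gluing follows Whitney, and the factor $\sqrt k$ comes from a degree count in the spirit of Spijker's lemma \cite{spijker}.

Our approximation theorems say what accuracy is attainable. The approximants depend on $A$, and we do not give a cheap algorithm for finding them. They therefore complement the rates of \cite{sharon}, which concern one explicit polynomial.

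\subsection*{The structure of the paper}

Section~\ref{sec:background} fixes the notation and recalls two standard tools. Section~\ref{sec:main} proves the extension theorem and derives the bounds of Table~\ref{tab:results}. Section~\ref{sec:examples} gives three examples that mark the limits of these bounds. The more technical proofs are in Appendix~\ref{apx}.

\section{Background and notation}\label{sec:background}

The space $\C^k$ carries an arbitrary norm, row vectors carry the dual norm, and matrices carry the induced norm. Unless stated otherwise, $A$ is a complex $k\times k$ matrix with $\norm{A}\le1$. We write $C$ for absolute constants and $C_j$ for constants that depend only on $j$. Their values may change from line to line. We write $D(z,r)$ for an open disc, $dS$ for area measure, $\dbar=\frac12(\partial_x+i\partial_y)$, and
\[ \Omega=\{z\in\C:\abs{z}\le5\}. \]

For $\lambda$ in the spectrum $\Sp(A)$, let $m_\lambda$ be the size of the largest Jordan block of $\lambda$. Put $m=\max m_\lambda$, and let $d=\sum m_\lambda\le k$ be the degree of the minimal polynomial. The resolvent $R(z)=(zI-A)^{-1}$ has a pole of order exactly $m_\lambda$ at $\lambda$. The function
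\[ \sigma(z)=\min_{\norm{v}=1}\norm{(zI-A)v} \]
vanishes on $\Sp(A)$ and equals $1/\norm{R(z)}$ elsewhere. Its sublevel sets are the pseudospectra of $A$. It is $1$-Lipschitz, and
\begin{equation}\label{eqn:sigma}
 \abs{z}-1\le\sigma(z)\le\dist(z,\Sp(A)).
\end{equation}
In particular, $\sigma\le6$ on $\Omega$.

A statement of order $j$ below uses only the numbers $f^{(n)}(\lambda)$ with $\lambda\in\Sp(A)$ and $0\le n<(j+1)m_\lambda$. For real spectrum these may be derivatives of a function of a real variable. Only those with $n<m_\lambda$ affect $f(A)$, so if some of the others do not exist, they may be assigned arbitrary values. By Hermite interpolation we may therefore assume in the proofs that $f$ is a polynomial, with no control on its degree or its size away from the spectrum. For a scalar or matrix-valued rational function $g$ we put
\[ \langle f,g\rangle=\sum_{\lambda\in\Sp(A)}\operatorname*{Res}_{\zeta=\lambda}f(\zeta)g(\zeta), \qquad\text{so that}\qquad f(A)=\langle f,R\rangle . \]

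Given an integer $s\ge1$, we call $F\in C^\infty(\C)$ an \emph{$s$-extension} of $f$ if $F(z)-f(z)=O(\abs{z-\lambda}^{sm_\lambda})$ at each eigenvalue $\lambda$. We need Dyn'kin's formula \cite{dynkin72} in the following form.

\begin{lemma}[Dyn'kin]\label{lem:green}
Let $F$ be an $s$-extension of $f$. Let $g$ be a rational function whose poles lie in $\Sp(A)$, with order at most $sm_\lambda$ at $\lambda$. Then
\[ \langle f,g\rangle=\frac1{2\pi i}\oint_{\abs{z}=5}Fg\,dz-\frac1\pi\int_\Omega(\dbar F)\,g\,dS . \]
\end{lemma}

The second tool is a covering of Whitney type.

\begin{lemma}\label{lem:cover}
Let $\phi\colon\C\to[0,\infty)$ be $1$-Lipschitz and positive on a compact set $X$. There are finitely many points $z_\nu\in X$ such that, with $\phi_\nu=\phi(z_\nu)$, the discs $D(z_\nu,\phi_\nu/10)$ are disjoint and the discs $D(z_\nu,\phi_\nu/4)$ cover $X$. On $D(z_\nu,\phi_\nu/2)$ we have $\phi_\nu/2\le\phi\le3\phi_\nu/2$, and no point lies in more than $324$ of these larger discs.
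\end{lemma}

Both lemmas are proved in Appendix~\ref{apx:background}.

\section{Conditioning and approximation}\label{sec:main}

In this section we define the condition numbers, use them to extend $f$ to the plane, and then turn the extension into polynomial and rational approximations.

\subsection{Condition numbers and transfer functions}

\begin{definition}[Condition numbers]\label{def:cond}
For $k\times k$ matrices $E_1,\dots,E_j$, let
\[ L_j(E_1,\dots,E_j)=\langle f,\,RE_1RE_2\cdots RE_jR\rangle . \]
The condition number $\kappa_j(f,A)$ is the maximum of $\norm{L_j(E_1,\dots,E_j)}$ over all $E_1,\dots,E_j$ of norm at most $1$. The rank-one condition number $c_j=c_j(f,A)$ is the same maximum over matrices of rank at most one. We put $\kappa_0=c_0=\norm{f(A)}$.
\end{definition}

For analytic $f$ and small $E$, we have $f(A+E)=f(A)+\sum_{j\ge1}L_j(E,\dots,E)$. Hence $L_1$ is the Fr\'echet derivative and $\kappa_1$ is the usual absolute condition number. The higher Fr\'echet derivatives \cite{relton} are the symmetrizations of the $L_j$. The definition is equally natural for a function of a real variable. Indeed, $L_j$ is the top right block of $f(\mathbb A)$, where $\mathbb A$ is block bidiagonal with $j+1$ copies of $A$ on the diagonal and $E_1,\dots,E_j$ above it, and $\mathbb A$ has the same eigenvalues as $A$, compare \cite{mathias96}. Since $c_j\le\kappa_j$, every upper bound that we prove in terms of $c_j$ also holds with $\kappa_j$.

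Let $\TT$ be the set of \emph{transfer functions} $\rho(\zeta)=wR(\zeta)v$, where $w$ is a row vector, $v$ is a column vector, and both have norm at most $1$. Since $\norm{vw}=\norm{v}\norm{w}$, taking $E_n=v_{n-1}w_n$ gives
\begin{equation}\label{eqn:cj}
 c_j=\max\big\{\abs{\langle f,\rho_0\rho_1\cdots\rho_j\rangle}:\rho_0,\dots,\rho_j\in\TT\big\}.
\end{equation}
We use two properties of $\TT$. First, taking for $v$ an eigenvector shows that $1/(\zeta-\lambda)\in\TT$ for each $\lambda\in\Sp(A)$. Hence
\begin{equation}\label{eqn:taylorcoef}
 \abs{f^{(n)}(\lambda)}/n!\le c_n .
\end{equation}
Second, for $\rho=wRv\in\TT$ and $z\notin\Sp(A)$, the resolvent identity gives
\begin{equation}\label{eqn:shift}
 \rho_z(\zeta):=\frac{\rho(\zeta)-\rho(z)}{z-\zeta}=wR(\zeta)R(z)v, \qquad\text{and so}\qquad \sigma(z)\rho_z\in\TT .
\end{equation}

As an illustration, let $A$ be diagonal and let the norm be an $\ell_p$ norm. By H\"older's inequality, every transfer function has the form $\sum_\lambda a_\lambda/(\zeta-\lambda)$ with $\sum\abs{a_\lambda}\le1$. Therefore $c_j$ is the largest divided difference,
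\begin{equation}\label{eqn:diag}
 c_j=\max\big\{\abs{f[\lambda_0,\dots,\lambda_j]}:\lambda_0,\dots,\lambda_j\in\Sp(A)\big\}.
\end{equation}

\subsection{The extension theorem}

Fix $j\ge1$. We first extend $f$ locally, with the help of a transfer function that is almost as large as the resolvent.

\begin{definition}[Dominant transfer function]
A function $\rho\in\TT$ is dominant on an open set $U$ if $\abs{\rho(z)}\ge\frac12\norm{R(z)}$ for all $z\in U\setminus\Sp(A)$.
\end{definition}

For a product $g$ of at most $j$ transfer functions and $z\notin\Sp(A)$, let
\[ P_g(z)=\Big\langle f,\frac{g(\cdot)}{z-\cdot}\Big\rangle . \]
The residue of $(\zeta-\lambda)^{-n}/(z-\zeta)$ at $\zeta=\lambda$ is $(z-\lambda)^{-n}$. Thus $P_g$ is the sum of the principal parts of $fg$, and $P_g-fg$ is analytic at every eigenvalue. We define
\[ F_\rho=\frac{P_{\rho^j}}{\rho^j}. \]
Suppose that $\rho$ is dominant on $U$. Then $\rho$ has no zeros in $U$, and it has a pole of order exactly $m_\lambda$ at each eigenvalue $\lambda\in U$. Therefore $F_\rho$ is analytic in $U$, and
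\begin{equation}\label{eqn:jets}
 F_\rho(z)-f(z)=O(\abs{z-\lambda}^{jm_\lambda}),\qquad\lambda\in U\cap\Sp(A).
\end{equation}

\begin{remark}
The definition has a simple meaning. If $\rho=wRv$ and $E=vw/\rho(z)$, then $z$ is an eigenvalue of $A+E$ with eigenvector $R(z)v$. So $f(z)=wf(A+E)R(z)v/\rho(z)$ for analytic $f$. Replacing $f(A+E)$ by its expansion through order $j-1$ gives $F_\rho(z)$. In other words, $F_\rho(z)$ is the value at $z$ that perturbation theory at $A$ predicts. We do not use this interpretation in the proofs.
\end{remark}

The main step is that two such local extensions agree to order $j$ in $\sigma$.

\begin{lemma}\label{lem:agree}
If $\rho$ and $\tau$ are both dominant near a point $z\notin\Sp(A)$, then
\[ \abs{F_\rho(z)-F_\tau(z)}\le j\,2^{j+2}\,c_j\,\sigma(z)^j . \]
\end{lemma}
\begin{proof}
We exchange the factors one at a time. Let $g=\rho^n\tau^{j-1-n}$ with $0\le n\le j-1$. By \eqref{eqn:shift},
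\[ \frac{\rho(\zeta)\tau(z)-\tau(\zeta)\rho(z)}{z-\zeta}=\tau(\zeta)\rho_z(\zeta)-\rho(\zeta)\tau_z(\zeta), \]
and therefore
\[ \tau(z)P_{g\rho}(z)-\rho(z)P_{g\tau}(z)=\langle f,g\tau\rho_z\rangle-\langle f,g\rho\tau_z\rangle . \]
Both $\sigma(z)g\tau\rho_z$ and $\sigma(z)g\rho\tau_z$ are products of $j+1$ transfer functions. By \eqref{eqn:cj}, the right-hand side has modulus at most $2c_j/\sigma(z)$. We divide by $(g\rho\tau)(z)$, whose modulus is at least $(2\sigma(z))^{-j-1}$, and obtain
\[ \Big|\frac{P_{g\rho}(z)}{(g\rho)(z)}-\frac{P_{g\tau}(z)}{(g\tau)(z)}\Big|\le2^{j+2}c_j\,\sigma(z)^j . \]
The sum of these differences over $n$ telescopes to $F_\rho(z)-F_\tau(z)$.
\end{proof}

The cost of gluing the local extensions depends on how far a single transfer function stays dominant. Define
\[ \ell(z)=\sup\{r\in(0,1]:\text{some }\rho\in\TT\text{ is dominant on }D(z,r)\},\qquad \omega(A)=\int_\Omega\frac{dS}{\ell}. \]
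For real spectrum we also use the smallest constant $\Gamma$ such that
\begin{equation}\label{eqn:Gamma}
 \norm{q(A)}\le\Gamma\max_{\lambda\in\Sp(A)}\sum_{n<m_\lambda}\frac{\abs{q^{(n)}(\lambda)}}{n!}
\end{equation}
for all polynomials $q$. By interpolation, \eqref{eqn:Gamma} holds for all $q$ analytic near $\Sp(A)$. We have $\Gamma\ge1$, and for $\ell_p$ norms the Jordan form $A=Z^{-1}JZ$ gives $\Gamma\le\cond(Z)$.

\begin{lemma}\label{lem:ell}
The function $\ell$ is positive and $1$-Lipschitz on $\C$. Moreover,
\begin{enumerate}
\item $\ell\ge\sigma/6$ on $\Omega$;
\item $\omega(A)\le77\pi\sqrt d$;
\item if $\Sp(A)$ is real, then $\omega(A)\le C\log(2d)\sqrt{\log\Gamma+m\log(2d)}$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{apx:ell}. We can now state the main result.

\begin{theorem}\label{thm:extension}
Let $\norm{A}\le1$ and $j\ge1$. Let $p_0$ be the Taylor polynomial of degree $j-1$ of $f$ at some eigenvalue $\lambda_0$. Then $f$ has a $j$-extension $F$ that equals $p_0$ for $\abs{z}\ge5$ and satisfies
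\begin{align}
 \abs{\dbar F(z)}&\le C_j\,c_j\,\sigma(z)^{j-1},\qquad z\notin\Sp(A), \label{eqn:pointwise}\\
 \int_\Omega\abs{\dbar F}\,\norm{R}^j\,dS&\le C_j\,c_j\,\omega(A). \label{eqn:integral}
\end{align}
Moreover,
\begin{equation}\label{eqn:rep}
 f(A)=p_0(A)-\frac1\pi\int_\Omega\dbar F(z)\,R(z)\,dS(z).
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cover} with $\phi=\ell$ and $X=\{\abs{z}\le4\}$, and number the points by $\nu\ge1$. For each $\nu$, choose $\rho_\nu\in\TT$ dominant on $U_\nu=D(z_\nu,\ell_\nu/2)$. Choose also a smooth function $\theta_\nu$ with values in $[0,1]$ and support in $U_\nu$, such that $\theta_\nu=1$ on $D(z_\nu,\ell_\nu/4)$ and $\abs{\nabla\theta_\nu}\le C/\ell_\nu$.

We add the set $U_0=\{\abs{z}>3\}$ and the function $\rho_0(z)=1/(z-\lambda_0)$. This function is dominant on $U_0$, since by \eqref{eqn:sigma}
\[ \abs{\rho_0(z)}\ge\frac1{\abs{z}+1}\ge\frac1{2(\abs{z}-1)}\ge\frac12\norm{R(z)},\qquad\abs{z}>3 . \]
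The principal part of $f\rho_0^j$ is $p_0\rho_0^j$, so $F_{\rho_0}=p_0$. Let $\theta_0$ be a fixed smooth function with values in $[0,1]$ that vanishes for $\abs{z}\le7/2$ and equals $1$ for $\abs{z}\ge4$.

We have $\sum_{\nu\ge0}\theta_\nu\ge1$ on $\C$. Dividing each $\theta_\nu$ by this sum gives a partition of unity $\chi_\nu$. By Lemma~\ref{lem:cover} and $\ell\le1$, it satisfies $\sum_\nu\abs{\nabla\chi_\nu}\le C/\ell$. Put
\[ F=\sum_{\nu\ge0}\chi_\nu F_{\rho_\nu}. \]
This function is smooth, it equals $p_0$ for $\abs{z}\ge5$, and it is a $j$-extension by \eqref{eqn:jets}.

Fix $z\notin\Sp(A)$ and an index $\nu'$ with $z\in U_{\nu'}$. Each $F_{\rho_\nu}$ is analytic in $U_\nu$, and $\sum_\nu\dbar\chi_\nu=0$. Hence
\[ \dbar F(z)=\sum_{\nu:\,z\in U_\nu}\dbar\chi_\nu(z)\big(F_{\rho_\nu}(z)-F_{\rho_{\nu'}}(z)\big), \]
and Lemma~\ref{lem:agree} gives $\abs{\dbar F(z)}\le C_jc_j\,\sigma(z)^j/\ell(z)$. This implies \eqref{eqn:integral}. It also implies \eqref{eqn:pointwise}, because $\ell\ge\sigma/6$ on $\Omega$ and $\dbar F=0$ outside $\Omega$. Finally, \eqref{eqn:rep} is Lemma~\ref{lem:green} with $g=R$.
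\end{proof}

To state the converse, we measure the smoothness of $f$ relative to $A$ by
\[ \norm{f}_{A,s}=\inf_F\Big(\max_{\abs{z}=5}\abs{F(z)}+\sup_{z\in\Omega\setminus\Sp(A)}\frac{\abs{\dbar F(z)}}{\sigma(z)^s}\Big), \]
where $F$ runs over all $s$-extensions of $f$. This quantity depends on $A$ only through its pseudospectra, since $\sigma$ determines the eigenvalues and the numbers $m_\lambda$.

\begin{corollary}\label{cor:twosided}
For $\norm{A}\le1$ and every integer $s\ge1$,
\[ \tfrac1{25}\,\kappa_{s-1}(f,A)\le\norm{f}_{A,s}\le C_s\,(c_0+c_1+\dots+c_{s+1}). \]
\end{corollary}
\begin{proof}
For the first inequality, apply Lemma~\ref{lem:green} to $g=RE_1R\cdots E_{s-1}R$. We have $\norm{g}\le\sigma^{-s}$, the area of $\Omega$ is $25\pi$, and $\sigma\ge4$ on its boundary. For the second, use Theorem~\ref{thm:extension} with $j=s+1$. By \eqref{eqn:taylorcoef}, $\abs{p_0}\le\sum_{n\le s}6^nc_n$ on $\abs{z}=5$.
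\end{proof}

Consider any family of pairs $(f,A)$ with $\norm{A}\le1$, where the sizes of the matrices are unrestricted. By the corollary, each $\kappa_j$ is bounded on the family if and only if each $\norm{f}_{A,s}$ is. Near an eigenvalue, $\sigma(z)$ is of order $\abs{z-\lambda}^{m_\lambda}$, so larger Jordan blocks force $\dbar F$ to vanish to higher order. This is the trade-off observed in \cite{sharon}.

\subsection{Polynomial approximation for real spectrum}

Formula \eqref{eqn:rep} reduces the approximation of $f(A)$ to that of the resolvent. Close to the spectrum we can discard the integrand, by \eqref{eqn:pointwise}. Away from it, Chebyshev polynomials converge geometrically, so the Jordan form costs only a logarithm.

\begin{theorem}\label{thm:poly}
Let $A$ have real spectrum and $\norm{A}\le1$, and let $2\le j\le N$. There is a polynomial $p$ of degree less than $N$ such that
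\[ \norm{f(A)-p(A)}\le C_j\,c_j\Big(\frac{\log\Gamma+m\log N}{N}\Big)^{j-1}. \]
For $\ell_p$ norms, $\Gamma$ may be replaced by $\cond(Z)$.
\end{theorem}
\begin{proof}
Let $F$ and $p_0$ be as in Theorem~\ref{thm:extension}. By \eqref{eqn:pointwise},
\begin{equation}\label{eqn:integrand}
 \abs{\dbar F(z)}\,\norm{R(z)}\le C_jc_j\,\sigma(z)^{j-2}\le C_jc_j,\qquad z\in\Omega\setminus\Sp(A).
\end{equation}
Put $\Lambda=\log\Gamma+m\log N$ and $h=12(j+1)\Lambda/N$. We must attain the error $C_jc_jh^{j-1}$. If $h\ge1$, then $p=p_0$ does so by \eqref{eqn:rep} and \eqref{eqn:integrand}. Assume that $h<1$, and let $\Omega_h=\{z\in\Omega:\dist(z,\Sp(A))\ge h\}$.

Since $\Sp(A)\subset[-1,1]$, the set $\Omega\setminus\Omega_h$ has area at most $8h$, and $\sigma<h$ on it. By \eqref{eqn:integrand}, its contribution to the integral in \eqref{eqn:rep} has norm at most $C_jc_jh^{j-1}$.

Now let $z=x+iy\in\Omega_h$. Put $a=\dist(x,\Sp(A))$, so that $a^2+y^2\ge h^2$. Let $T_n$ be the Chebyshev polynomial of degree $n=\lfloor N/2\rfloor\ge N/3$, and define
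\[ Q(t)=1+\frac{a^2-(t-x)^2}{18},\qquad q_z(t)=\frac{T_n(Q(t))}{T_n(Q(z))},\qquad p_z(t)=\frac{1-q_z(t)}{z-t}. \]
We have $Q(z)=1+(a^2+y^2)/18\ge1+h^2/18\ge\cosh(h/4)$, and so $T_n(Q(z))\ge\frac12e^{nh/4}$. Since $q_z(z)=1$, the function $p_z$ is a polynomial of degree less than $N$. Its coefficients are continuous in $z$, and
\begin{equation}\label{eqn:residual}
 R(z)-p_z(A)=R(z)\,q_z(A).
\end{equation}

Let $\lambda\in\Sp(A)$. Then $a^2\le(\lambda-x)^2\le36$, so $Q(\lambda)\in[-1,1]$. For complex $t$ with $\abs{t-\lambda}\le N^{-2}$ we have $\abs{Q(t)-Q(\lambda)}\le N^{-2}$. Markov's inequality gives $\abs{T_n^{(l)}}\le n^{2l}$ on $[-1,1]$, so Taylor's formula shows that $\abs{T_n(Q(t))}\le e$ for these $t$. By Cauchy's estimate, the $l$-th Taylor coefficient of $T_n\circ Q$ at $\lambda$ has modulus at most $eN^{2l}$. The sum of these bounds over $l<m$ is at most $N^{2m}$. Thus \eqref{eqn:Gamma} yields
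\[ \norm{q_z(A)}\le2\,\Gamma N^{2m}e^{-nh/4}\le2e^{2\Lambda-Nh/12}=2e^{-(j-1)\Lambda}\le2N^{1-j}\le2h^{j-1}. \]

We take $p=p_0-\frac1\pi\int_{\Omega_h}\dbar F(z)\,p_z\,dS(z)$. By \eqref{eqn:integrand} and \eqref{eqn:residual}, replacing $R(z)$ by $p_z(A)$ on $\Omega_h$ changes \eqref{eqn:rep} by at most $C_jc_jh^{j-1}$ in norm.
\end{proof}

For example, take $j=2$ and a unit vector $b$. Then the Krylov space spanned by $b,Ab,\dots,A^{N-1}b$ contains a vector within $Cc_2(\log\Gamma+m\log N)/N$ of $f(A)b$.

\subsection{Bounds which are independent of the Jordan form}

For polynomials, some dependence on the Jordan form is unavoidable, see Section~\ref{subsec:jordan}. Rational functions remove it, and they do not need a real spectrum. They also remain accurate when $A$ is perturbed, although the perturbed matrix may have eigenvalues at which $f$ is undefined.

\begin{theorem}\label{thm:rational}
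Let $\norm{A}\le1$, $j\ge3$ and $0<\delta\le1$. There is a rational function $r$ with polynomial part of degree less than $j$ and at most $C_j\delta^{-2}$ poles in $\C$, counted with multiplicity, such that $\sigma\ge\delta$ at every pole and
\[ \norm{f(A)-r(A+E)}\le C_j\,c_j\,\delta^{j-2}+C_j\,(c_1+\dots+c_j)\,\norm{E}\qquad\text{whenever }\norm{E}\le\delta/4 . \]
In particular, for every $N\ge1$, at most $N$ poles suffice for $\norm{f(A)-r(A)}\le C_jc_jN^{-(j-2)/2}$.
\end{theorem}
\begin{proof}
Let $F$ and $p_0$ be as in Theorem~\ref{thm:extension}. Apply Lemma~\ref{lem:cover} with $\phi=\sigma$ and $X=\{z\in\Omega:\sigma(z)\ge\delta\}$, and split $X$ into disjoint Borel sets $X_\nu\subset D(z_\nu,\sigma_\nu/4)$. By \eqref{eqn:pointwise},
\begin{equation}\label{eqn:cell}
 \abs{\dbar F}\le C_jc_j\,\sigma_\nu^{j-1}\quad\text{on }X_\nu .
\end{equation}
Put $n_\nu=1+\lceil(j-2)\log_4(\sigma_\nu/\delta)\rceil$ and
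\[ r(t)=p_0(t)-\frac1\pi\sum_\nu\int_{X_\nu}\dbar F(z)\sum_{n=0}^{n_\nu-1}\frac{(z_\nu-z)^n}{(z_\nu-t)^{n+1}}\,dS(z). \]
The discs $D(z_\nu,\sigma_\nu/10)$ are disjoint and lie in $D(0,6)$. So for each integer $l\ge0$ there are at most $C4^{-l}\delta^{-2}$ indices with $2^l\delta\le\sigma_\nu<2^{l+1}\delta$, and $n_\nu\le C_j(l+1)$ for these indices. Summing over $l$ gives $\sum_\nu n_\nu\le C_j\delta^{-2}$, which bounds the number of poles.

For $z\in X_\nu$ we have $R(z)=\sum_{n\ge0}(z_\nu-z)^nR(z_\nu)^{n+1}$. The terms with $n\ge n_\nu$ have total norm at most $\frac434^{-n_\nu}\sigma_\nu^{-1}\le\delta^{j-2}\sigma_\nu^{1-j}$. On $\Omega\setminus X$ we have $\abs{\dbar F}\norm{R}\le C_jc_j\delta^{j-2}$ by \eqref{eqn:pointwise}. Comparing $r(A)$ with \eqref{eqn:rep} and using \eqref{eqn:cell}, we obtain
\[ \norm{f(A)-r(A)}\le C_jc_j\,\delta^{j-2}. \]

Let $\norm{E}\le\delta/4$. Then $\widetilde R_\nu=(z_\nu I-A-E)^{-1}$ exists and has norm at most $4/(3\sigma_\nu)$. Since $\widetilde R_\nu-R(z_\nu)=\widetilde R_\nu ER(z_\nu)$, a telescoping sum gives
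\[ \norm{\widetilde R_\nu^{\,n+1}-R(z_\nu)^{n+1}}\le(n+1)\Big(\frac4{3\sigma_\nu}\Big)^{n+2}\norm{E}. \]
Multiplying by $(\sigma_\nu/4)^n$ and summing over $n$ gives $4\norm{E}/\sigma_\nu^2$. By \eqref{eqn:cell}, and because $j\ge3$ and $\sigma_\nu\le6$, the value of $r-p_0$ changes by at most $C_jc_j\norm{E}$ when $A$ is replaced by $A+E$. By \eqref{eqn:taylorcoef}, the value of $p_0$ changes by at most $C_j(c_1+\dots+c_{j-1})\norm{E}$.

For the last assertion, choose $\delta$ so that the bound on the number of poles equals $N$. If this gives $\delta>1$, take $r=p_0$ and use \eqref{eqn:rep} and \eqref{eqn:pointwise}.
\end{proof}

The extension constructed at $A$ can also be used at any other matrix with a comparable resolvent. This gives a positive counterpart to the results of \cite{greenbaum,ransford07,raouafi}.

\begin{theorem}\label{thm:compare}
Let $\norm{A}\le1$. Let $B$ be a square matrix of any size, with any induced norm, such that $\Sp(B)\subset\Sp(A)$ and $\norm{(zI-B)^{-1}}\le K\norm{R(z)}$ for all $z\notin\Sp(A)$. Then, with all $c_n$ taken at $A$,
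\begin{align}
 \kappa_{s-1}(f,B)&\le C_sK^s(c_0+\dots+c_{s+1}),\qquad s\ge1, \label{eqn:compare1}\\
 \norm{f(B)}&\le\norm{f(A)}+CK\,\omega(A)\,c_1. \label{eqn:compare2}
\end{align}
Here $\omega(A)\le77\pi\sqrt k$. If $\Sp(A)$ is real, then also $\omega(A)\le C\log(2k)\sqrt{\log\Gamma+m\log(2k)}$.
\end{theorem}
\begin{proof}
Write $R_B$ for the resolvent of $B$. If all $E_n$ have norm at most $1$, then $g=R_BE_1R_B\cdots E_{s-1}R_B$ satisfies $\norm{g}\le K^s\sigma^{-s}$. In particular its poles have order at most $sm_\lambda$. As in the proof of Corollary~\ref{cor:twosided}, Lemma~\ref{lem:green} gives $\kappa_{s-1}(f,B)\le25K^s\norm{f}_{A,s}$, and the corollary then gives \eqref{eqn:compare1}.

For \eqref{eqn:compare2}, take $F$ from Theorem~\ref{thm:extension} with $j=1$. Lemma~\ref{lem:green} gives $f(B)=f(\lambda_0)I-\frac1\pi\int_\Omega(\dbar F)R_B\,dS$. We conclude by $\abs{f(\lambda_0)}\le\norm{f(A)}$ and \eqref{eqn:integral}. The bounds on $\omega(A)$ follow from Lemma~\ref{lem:ell} and $d\le k$.
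\end{proof}

\section{Examples}\label{sec:examples}

We give three explicit examples. The first shows that the exponent in Theorem~\ref{thm:poly} is optimal. The second shows that this theorem cannot be freed entirely from the Jordan form. The third concerns the sharpness of Theorem~\ref{thm:compare}.

\subsection{The optimal exponent}

For a symmetric matrix and $f\in C^j$, Jackson's theorem gives the rate $N^{-j}$. The loss of one power in Theorem~\ref{thm:poly} is a real effect of non-normality.

\begin{theorem}\label{thm:sharp}
Let $j\ge1$ and $N=4^M\ge2j$, where $M$ is a positive integer. For the $\ell_2$ norm there are a real diagonalizable matrix $A$ with real spectrum, $\norm{A}\le1$ and $\Gamma\le N$, and a real polynomial $f$, such that
\[ c_j(f,A)\le C_jN^{j-1}\log N \qquad\text{and}\qquad \norm{f(A)-p(A)}\ge1\quad\text{whenever }\deg p<N . \]
\end{theorem}

Here $\log\Gamma+m\log N\le2\log N$. Hence the exponent $j-1$ in Theorem~\ref{thm:poly} cannot be increased, and for $j=1$ no bound of that form holds with a positive exponent. We do not know whether the exponent can be increased when $c_j$ is replaced by the larger number $\kappa_j$.

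\begin{proof}
We index the coordinates by $l\in\mathbb Z/4N\mathbb Z$ and write $\abs{l}_*$ for the cyclic distance from $l$ to $0$. Let $V$ be the cyclic shift $Ve_l=e_{l+1}$, and put
\[ S=\diag(s_l),\qquad s_l=2^{(M-\abs{l-N}_*)_+-(M-\abs{l}_*)_+},\qquad A_0=S\,\frac{V+V^{-1}}2\,S^{-1}. \]
Neighbouring weights differ by a factor of at most $2$. So $\norm{SV^{\pm1}S^{-1}}\le2$ and $\norm{A_0}\le2$. The matrix $(V+V^{-1})/2$ is symmetric and $\cond(S)=s_N/s_0=N$. Hence $A_0$ is diagonalizable, its spectrum lies in $[-1,1]$, and $\Gamma\le N$. Let $f_0(x)=N^{-1}(4x^2-4)^jT_N(x)$, that is,
\begin{equation}\label{eqn:f0}
 f_0\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\frac1{2N}(\zeta-\zeta^{-1})^{2j}(\zeta^N+\zeta^{-N}).
\end{equation}
The $(N,0)$ entry of $f_0(A_0)$ is $s_N/s_0$ times the coefficient of $\zeta^N$ in \eqref{eqn:f0}. Its modulus is $\frac12\binom{2j}j\ge1$. The same entry of $p(A_0)$ vanishes when $\deg p<N$. In Appendix~\ref{apx:example} we show that
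\begin{equation}\label{eqn:cjexample}
 c_j(f_0,A_0)\le C_jN^{j-1}\log N .
\end{equation}
It remains to put $A=A_0/2$ and $f(x)=f_0(2x)$, which multiplies $c_j$ by $2^j$.
\end{proof}

\subsection{A large Jordan block}\label{subsec:jordan}

Let $J_k$ be the nilpotent Jordan block of size $k$, let $g(\zeta)=e^{4\zeta-4}$, and take $A=g(J_k)$ and $f(x)=1/x$ in the $\ell_2$ norm. Then $\Sp(A)=\{e^{-4}\}$, $\norm{A}\le1$ and $\norm{A^{-1}}\le e^8$. Since $L_j=(-1)^jA^{-1}E_1A^{-1}\cdots E_jA^{-1}$, we have $\kappa_j\le e^{8(j+1)}$ for all $k$.

Fix $N$. For an entire function $u$, the norms $\norm{u(J_k)}$ increase to $\max_{\abs{\zeta}\le1}\abs{u(\zeta)}$, since the matrices $u(J_k)$ are the finite sections of a triangular Toeplitz operator. By Dini's theorem, the convergence is uniform on the unit sphere of the span of $1/g,1,g,\dots,g^{N-1}$. The image of the unit disc under $g$ contains the circle $\abs{x}=e^{-4}$. On this circle $\max\abs{1/x-p(x)}\ge e^4$ for every polynomial $p$, by the residue theorem. Hence, once $k$ is large enough, $\norm{f(A)-p(A)}\ge1$ for all $p$ of degree less than $N$. So bounded condition numbers of all orders do not by themselves imply any polynomial rate, even for real spectrum.

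\subsection{Two matrices with comparable pseudospectra}

Let $n\ge2$ and $k=n^2$, and use the $\ell_1$ norm. Let $A$ be diagonal with eigenvalues $\lambda_{ab}=(a+ib)/(2n)$, $0\le a,b<n$. Put $f(\lambda_{ab})=(-1)^{a+b}/n$ and $f'(\lambda_{ab})=0$. By \eqref{eqn:diag}, $c_0=1/n$ and $c_1\le4$. Define
\[ (\Delta x)_{ab}=x_{ab}-x_{a-1,b}-x_{a,b-1}+x_{a-1,b-1},\qquad B=\Delta A\Delta^{-1}, \]
where entries with a negative index are zero.

The vector $\Delta^{-1}e_{ab}$ is the indicator of the quadrant $\{(a',b'):a'\ge a,\ b'\ge b\}$. A function $g$ on the spectrum is the combination of these indicators with coefficients $(\Delta g)_{ab}$, and a product of two of them is again such an indicator. Hence each column of $g(B)$ has norm at most $\norm{\Delta g}_1$, with equality for the column $(0,0)$. Thus $\norm{g(B)}=\norm{\Delta g}_1$, and in particular
\[ \norm{f(B)}\ge4(n-1)^2/n\ge\sqrt k . \]

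Next let $g(\lambda)=1/(z-\lambda)$ and $t=\dist(z,\Sp(A))=\sigma(z)$. The term $(\Delta g)_{00}$ and the at most $81$ terms with $\abs{z-\lambda_{ab}}\le2/n$ are each bounded by $4/t$. For every other term, the grid cell with upper right corner $\lambda_{ab}$ lies at distance at least $t/2$ from $z$. If $a,b\ge1$, the term is bounded by the integral of $2\abs{z-\zeta}^{-3}$ over this cell, and these integrals sum to at most $8\pi/t$. Otherwise it is bounded by the integral of $\abs{z-\zeta}^{-2}$ over an edge of the cell on a coordinate axis, and each axis contributes at most $8/t$. Therefore $\norm{(zI-B)^{-1}}\le K\norm{R(z)}$ with an absolute constant $K$.

So the order $\sqrt k$ in \eqref{eqn:compare2} is attained, and $c_2$ cannot be omitted from the case $s=1$ of \eqref{eqn:compare1}.

\begin{appendices}

\section{Complementary proofs}\label{apx}

\subsection{Proofs of Lemmas \ref{lem:green} and \ref{lem:cover}}\label{apx:background}

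\begin{proof}[Proof of Lemma~\ref{lem:green}]
The smooth function $F-f$ vanishes to order $sm_\lambda$ at $\lambda$. So $(\dbar F)g=O(\abs{z-\lambda}^{-1})$, which is integrable. Remove from $\Omega$ a disc of radius $t$ around each eigenvalue, and call the rest $\Omega'$. Stokes' theorem gives
\[ \frac1\pi\int_{\Omega'}(\dbar F)g\,dS=\frac1{2\pi i}\oint_{\abs{z}=5}Fg\,dz-\sum_\lambda\frac1{2\pi i}\oint_{\abs{z-\lambda}=t}Fg\,dz . \]
Since $(F-f)g$ is bounded near each eigenvalue, the last sum tends to $\langle f,g\rangle$ as $t\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Take a maximal family of points of $X$ for which the discs $D(z_\nu,\phi_\nu/10)$ are disjoint. It is finite, because $\min_X\phi>0$. By maximality, each $z\in X$ satisfies
\[ \abs{z-z_\nu}<(\phi(z)+\phi_\nu)/10\le(2\phi_\nu+\abs{z-z_\nu})/10 \]
for some $\nu$, and then $\abs{z-z_\nu}<\phi_\nu/4$. If $z\in D(z_\nu,\phi_\nu/2)$, the Lipschitz condition gives $\phi_\nu/2\le\phi(z)\le3\phi_\nu/2$. The disc $D(z_\nu,\phi_\nu/10)$ then has radius at least $\phi(z)/15$ and lies in $D(z,6\phi(z)/5)$. Comparing areas shows that there are at most $18^2$ such indices.
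\end{proof}

\subsection{Proof of Lemma \ref{lem:ell}}\label{apx:ell}

Let $\psi$ be the minimal polynomial of $A$, and put $W(z)=\psi(z)R(z)$. This is a matrix polynomial of degree $d-1$ with leading coefficient $I$, and $W(z)\ne0$ for every $z$. A transfer function $wRv$ is dominant on an open set if $\abs{wWv}\ge\frac12\norm{W}$ there. Choosing unit vectors with $wW(z)v=\norm{W(z)}$ shows, by continuity, that $\ell(z)>0$. The inclusion $D(z',r-\abs{z-z'})\subset D(z,r)$ shows that $\ell$ is $1$-Lipschitz.

\begin{proof}[Proof of part 1]
Let $z\in\Omega\setminus\Sp(A)$, and choose $\rho\in\TT$ with $\rho(z)=\norm{R(z)}$. If $\abs{\zeta-z}<\sigma(z)/4$, then $\zeta\notin\Sp(A)$, and the resolvent identity gives $\norm{R(\zeta)-R(z)}\le\frac14\norm{R(\zeta)}$. Hence
\[ \abs{\rho(\zeta)}\ge\norm{R(z)}-\tfrac14\norm{R(\zeta)}\ge\tfrac12\norm{R(\zeta)}. \]
Thus $\ell(z)\ge\min(1,\sigma(z)/4)\ge\sigma(z)/6$.
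\end{proof}

For the other two parts we use standard potential theory, see \cite{ransfordbook}. The function $u=\log\norm{W}$ is continuous. It is subharmonic, as the maximum of the functions $\log\abs{wWv}$. Since $u=(d-1)\log\abs{z}+O(1)$ at infinity, Jensen's formula shows that its Riesz measure $\mu$, the Laplacian of $u$ divided by $2\pi$, has total mass $d-1$.

\begin{lemma}\label{lem:mass}
If $0<t\le1$ and $\mu(D(z,2t))\le1/13$, then $\ell(z)\ge t$.
\end{lemma}
\begin{proof}
We change variables so that $D(z,2t)$ is the unit disc. The Riesz decomposition gives $u=H-G$ there, where $H$ is harmonic and $G\ge0$ is the Green potential of $\mu$. The mean of $G$ over the circle $\abs{\zeta}=1/2$ is
\[ \int_{\abs{\xi}<1}\log\frac1{\max(\abs{\xi},1/2)}\,d\mu(\xi)\le\frac{\log2}{13}. \]
So $G(\zeta_0)\le(\log2)/13$ at some point $\zeta_0$ of this circle. Let $\varphi$ be analytic with real part $H$. Then $\norm{e^{-\varphi}W}=e^{-G}\le1$. Choose unit vectors $w,v$ such that $\eta=e^{-\varphi}wWv$ satisfies $\eta(\zeta_0)=e^{-G(\zeta_0)}$. The function $1-\operatorname{Re}\eta$ is harmonic and nonnegative in the unit disc, and it is at most $(\log2)/13$ at $\zeta_0$. Two applications of Harnack's inequality give
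\[ 1-\operatorname{Re}\eta(\zeta)\le\frac{9\log2}{13}<\frac12,\qquad\abs{\zeta}\le\frac12 . \]
On this smaller disc we therefore have $\abs{wWv}\ge\frac12e^H\ge\frac12\norm{W}$.
\end{proof}

Let $X$ be a bounded Borel set and $0<t\le1$, and write $X^{2t}$ for the $2t$-neighbourhood of $X$. For $0<t'\le t$, Lemma~\ref{lem:mass} and Fubini's theorem give
\[ \area\{z\in X:\ell(z)<t'\}\le13\int_X\mu(D(z,2t'))\,dS(z)\le52\pi\,(t')^2\mu(X^{2t}). \]
We write $\int_X\ell^{-1}dS=\int_0^\infty\area\{z\in X:\ell(z)<1/s\}\,ds$ and split the integral at $s=1/t$. This yields
\begin{equation}\label{eqn:layer}
 \int_X\frac{dS}\ell\le\frac{\area(X)}t+52\pi\,t\,\mu(X^{2t}).
\end{equation}

\begin{proof}[Proof of parts 2 and 3]
Part 2 is \eqref{eqn:layer} with $X=\Omega$ and $t=d^{-1/2}$.

For part 3, put $\Lambda=\log\Gamma+m\log(2d)\ge\log2$. The set $\{z\in\Omega:\abs{\operatorname{Im}z}\le1/d\}$ contributes at most $20+52\pi$ to $\omega(A)$, by \eqref{eqn:layer} with $t=1/d$. The rest of $\Omega$ is covered by the sets
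\[ X_y=\{z\in\Omega:y\le\abs{\operatorname{Im}z}\le2y\},\qquad y=2^n/d\le5,\quad n=0,1,\dots, \]
whose number is at most $C\log(2d)$. The $y/4$-neighbourhood of $X_y$ is covered by at most $C/y$ discs $D(a,y/4)$ with $\abs{a}\le7$ and $\abs{\operatorname{Im}a}\ge3y/4$. On the closure of $D(a,y/2)$ we have $\abs{\operatorname{Im}z}\ge1/(4d)$, so \eqref{eqn:Gamma} gives $\norm{R(z)}\le2\Gamma(4d)^m$. Also $\norm{R(a)}\ge1/8$ by \eqref{eqn:sigma}. Off the real axis $\log\abs{\psi}$ is harmonic, so there $\mu$ is the Riesz measure of $\log\norm{R}$. Jensen's formula on $D(a,y/2)$ now gives
\[ \mu(D(a,y/4))\log2\le\log\big(16\,\Gamma(4d)^m\big)\le C\Lambda . \]
We apply \eqref{eqn:layer} to $X_y$ with $t=y/(10\sqrt\Lambda)\le y/8$. Since $\area(X_y)\le20y$ and $\mu(X_y^{2t})\le C\Lambda/y$, each $X_y$ contributes at most $C\sqrt\Lambda$.
\end{proof}

\subsection{Proof of the estimate (\ref{eqn:cjexample})}\label{apx:example}

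For unit vectors $w,v$, put $a(n)=wT_n(A_0)v$. If $z=(\zeta+\zeta^{-1})/2$ with $\abs{\zeta}>1$, the generating function of the Chebyshev polynomials gives
\[ w(zI-A_0)^{-1}v=\frac4{\zeta-\zeta^{-1}}\Big(\frac{a(0)}2+\sum_{n\ge1}a(n)\zeta^{-n}\Big),\qquad dz=\frac{\zeta-\zeta^{-1}}{2\zeta}\,d\zeta . \]
Take $j+1$ transfer functions $\rho_0,\dots,\rho_j$ of $A_0$, with sequences $a_0,\dots,a_j$, and integrate over $\abs{\zeta}=2$. By \eqref{eqn:f0}, the number $\langle f_0,\rho_0\cdots\rho_j\rangle$ is $4^j/N$ times the constant term of
\[ (\zeta-\zeta^{-1})^j(\zeta^N+\zeta^{-N})\prod_{\nu=0}^j\Big(\frac{a_\nu(0)}2+\sum_{n\ge1}a_\nu(n)\zeta^{-n}\Big). \]
The summand $\zeta^{-N}$ does not contribute, since $j<N$. With $*$ denoting convolution on the nonnegative integers, we obtain
\begin{equation}\label{eqn:conv}
 \abs{\langle f_0,\rho_0\cdots\rho_j\rangle}\le\frac{8^j}N\max_{n\le N+j}\big(\abs{a_0}*\cdots*\abs{a_j}\big)(n).
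\end{equation}
Only indices $0\le n\le2N$ occur here, and we restrict all sequences to this range.

Since $T_n(A_0)=\frac12S(V^n+V^{-n})S^{-1}$, we have $\abs{a(n)}\le2^n$, and also
\[ \abs{a(n)}\le\frac12\sum_\pm\sum_l\abs{w_{l\pm n}}\,\abs{v_l}\,\big(1+\sqrt N\,2^{-\abs{l\pm n-N}_*}\big)\big(1+\sqrt N\,2^{-\abs{l}_*}\big). \]
Expanding the two brackets gives four sequences. The first is bounded by $1$. Each of the two mixed sequences has $\ell_2$ norm at most $3\sqrt N$, by Minkowski's inequality. The last is at most $\gamma(n)=N2^{-\abs{n-N}}$, because $\abs{l}_*+\abs{l\pm n-N}_*\ge\abs{n-N}$ for $0\le n\le2N$. Consequently there are nonnegative sequences $b_\nu$ with
\[ \abs{a_\nu(n)}\le b_\nu(n)+\gamma(n),\qquad\norm{b_\nu}_2\le8\sqrt N,\qquad b_\nu(n)\le2^n . \]
In particular $\norm{a_\nu}_1\le CN$.

Let $n\le N+j$. By the Cauchy--Schwarz inequality, $(b_0*b_1)(n)\le64N$. Since $\gamma(n-t)\le N2^{j-t}$, we have
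\[ (b_\nu*\gamma)(n)\le2^jN\sum_{t\ge0}2^{-t}\min(2^t,8\sqrt N)=2^jN(M+5). \]
Since $n\le3N/2$, we also have $(\gamma*\gamma)(n)\le(n+1)N^22^{n-2N}\le C$. Hence $(\abs{a_0}*\abs{a_1})(n)\le C_jN\log N$. Each of the other $j-1$ sequences multiplies this bound by at most $CN$. Substituting into \eqref{eqn:conv} and using \eqref{eqn:cj} proves \eqref{eqn:cjexample}. \qed

\end{appendices}

\end{document}
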